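# The Communication Cost of Maximum Consensus Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting methods allow maximum consensus estimation to be distributed over several machines, which exchange only a few numbers per iteration. This paper determines how much communication is needed if such a method must improve its initial estimate whenever an improvement exists. We consider worst-case data with $k$ outliers and $O(\log k)$-bit coordinates, and we do not charge for local computation. Up to powers of $\log k$, the cost per machine of affine image registration is $k^2$ bits under the $\ell_1$ or $\ell_\infty$ transfer error, but $k^5$ bits under the $\ell_2$ transfer error. For homography estimation it is $k^7$ bits under all three. The lower bounds are unconditional and hold for randomized protocols. They are matched by a deterministic protocol that finds a global optimum.

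## 1 Introduction

Maximum consensus asks for the model that agrees with the largest number of measurements. In practice, a rough estimate is computed first and then refined. Le et al. [11] proposed a refinement scheme, AMES, based on the Alternating Direction Method of Multipliers (ADMM). It has two advantages over the earlier exact penalty method [10]. It accepts the $\ell_2$ transfer error, where [10] requires $\ell_1$ or $\ell_\infty$. It can also be distributed, with each machine sending and receiving one parameter vector per iteration.

AMES does not promise to find a better estimate whenever one exists. Since affine maps and homographies have a fixed number of parameters, the hardness results for growing dimension [3] do not rule out adding such a promise. We show that communication is an obstacle. Even at a vanishing outlier rate, a method with this promise may have to exchange almost as many bits as the data set contains. For affine registration, the $\ell_2$ error makes the obstacle much larger.

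**Contributions** Let the data be split arbitrarily among $s\ge2$ machines, and let $\nu$ be given by Table 1.

| Model | $\ell_1$ or $\ell_\infty$ error | $\ell_2$ error |
|---|---|---|
| Affine image registration | 2 | 5 |
| Homography estimation | 7 | 7 |

Table 1: The exponent $\nu$.

We construct instances with $O(\log k)$-bit coordinates on which improving an estimate from $k+1$ outliers to $k$ requires $\Omega(sk^\nu/\log k)$ bits (Theorem 1). Conversely, for coordinates of this length, every instance whose optimum has $k$ outliers can be solved exactly with $sk^\nu\log^{O(1)}k$ bits, given unrestricted local computation (Theorem 2).

The lower bounds read the model parameters as coefficients of polynomials. With $O(k)$ correspondences, we reward the model for moving each root along a grid. The total reward is governed by the sum of the squared roots, which depends on only two coefficients. This lets a single further correspondence exclude any one of $\Theta(k^\nu)$ tied models while sparing the rest.

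**Related work** Distributed linear feasibility and linear programming without outliers are studied in [2, 14]. Reductions from set disjointness give lower bounds linear in the number of outliers for classification [6, 9] and clustering [7]. Filmus et al. [6] attain a linear dependence when the output need not belong to the model class. These are the closest results we know of. We reduce from the same problem, but encode $\Theta(k^\nu)$ elements with $k$ outliers. A Cartesian grid of side $k$ in $\mathbb R^d$ can contain $\Theta(k^{d-1})$ points in convex position [5]. The added difficulty here is that correspondences provide only a restricted family of separating directions.

Our protocol relies on small subsets of the data that certify the number of outliers. The tolerant Helly theorem of Montejano and Oliveros [12], with Tuza's estimate [13], gives certificates of size $O(k^d)$ for $d$ parameters. This is too large for our purpose, so we prove the bound we need with the sampling technique of Clarkson and Shor [4]. The certificates are then found by greedy covering [15].

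## 2 Preliminaries

### 2.1 Maximum consensus

A homography $\theta=(h_{ij})$, normalized by $h_{33}=1$, maps a point $p\in\mathbb R^2$ to

$$\theta(p)=\frac{(h_{11}p_1+h_{12}p_2+h_{13},\;\; h_{21}p_1+h_{22}p_2+h_{23})}{h_{31}p_1+h_{32}p_2+1}.\tag{1}$$

Affine maps have $h_{31}=h_{32}=0$. As in [11], a correspondence $(p,q)$ is an inlier if the denominator is positive and $\|\theta(p)-q\|\le\varepsilon$. The parameters for which this holds form a convex set, the *inlier set*. Correspondences may be repeated.

Rescaling the second image changes $\varepsilon$ to 1. The linear map $(y_1,y_2)\mapsto(y_1+y_2,y_1-y_2)$ turns the $\ell_1$ error into the $\ell_\infty$ error. Both operations preserve the two model classes, so we only treat $\ell_2$ and $\ell_\infty$.

### 2.2 Distributed setting

Each of $s$ machines holds some correspondences, encoded with $B$ bits each. The machines communicate with a coordinator, which outputs the estimate. The cost is the worst-case number of bits sent over all links.

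In *set disjointness*, the machines hold subsets of an $M$-element set and must decide, with error probability at most $1/3$, whether some element belongs to all of them. This costs $\Omega(M)$ bits for $s\ge2$ [8], and $\Omega(sM)$ bits when $s=\Omega(\log M)$ [1, Theorem 1.1].

## 3 Root-based formulation of hard instances

We first work with *conditions* in place of correspondences. A condition requires that the denominator in (1) be positive at a given point $p$, and that $\theta(p)$ lie in a given closed halfplane. It is *axis-parallel* if the boundary of the halfplane is horizontal or vertical.

### 3.1 Roots and offsets

Let $n=\nu+1\in\{3,6,8\}$, let $m\ge1$ be an integer, and put $k=(n-1)m$. Signs $\sigma_i\in\{\pm1\}$ and a number $\delta\in(0,1]$ will be chosen below. Define

$$T_i=(8m)^i,\qquad \gamma=\frac{\delta}{6T_n},\qquad \eta=\frac{\gamma^2}{64n\delta}.$$

The $i$-th root is described by an *offset* $x_i\in[-1,m+1]$, through

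$$r_i(x_i)=\sqrt{T_i^2+\sigma_i\delta x_i}.$$

We have $|r_i-T_i|\le\delta/4$, so the roots range over disjoint intervals. The derivative of $\sigma_ir_i$ lies between $\delta/(3T_i)$ and $\delta/T_i$. For an offset vector $x$, put

$$S(x)=\sum_i\sigma_i\big(r_i(x_i)-T_i\big),\qquad W(x)=\delta\Big(\sum_ix_i-m\Big),\qquad G_\zeta(x)=(S(x)-\zeta)^2-W(x).$$

The derivative bounds give

$$|S(x)|\le\tfrac27\delta,\qquad |S(x)-S(y)|\le\tfrac{\delta}{8}\|x-y\|_1.\tag{2}$$

If $a,b\in\{0,\dots,m\}^n$ first differ at index $i$, they also give

$$|S(a)-S(b)|\ge\frac{\delta}{3T_i}-\sum_{l>i}\frac{m\delta}{T_l}\ge\Big(\frac13-\frac17\Big)\frac{\delta}{T_i}\ge\gamma.\tag{3}$$

For $0\le j\le m+1$, choose a rational *node* $z_{ij}=r_i(j-\eta_{ij})$ with $\eta/2\le\eta_{ij}\le\eta$. For each value of $n$ we shall construct the following.

* **(A)** There are $2n$ conditions, called *guards*. Every $\theta$ that satisfies them has an offset vector $x\in[-\eta,m+1]^n$. Every $b\in\{0,\dots,m\}^n$ is the offset vector of some such model $\theta_b$.
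* **(B)** For each $i$ and $1\le j\le m$ there is a condition, called a *wall*. Given the guards, it holds exactly when $x_i\ge j-\eta_{ij}$.
* **(C)** For $|\zeta|\le\delta$ there is a quantity $\widetilde G_\zeta(\theta)$, which is a nonconstant affine function of the first coordinate of the image of one point. Given the guards,

$$\widetilde G_\zeta=(1+\omega)G_\zeta(x)+\omega\zeta^2\quad\text{for some }|\omega|\le\frac{\gamma^2}{16\delta^2}=\frac1{576T_n^2}.\tag{4}$$

### 3.2 Detailed constructions

Consider the points $p(z)=(z,1)/(z^2+1)$, which lie on a circle, and the polynomials

$$h_i(z)=h_{i1}z+h_{i2}+h_{i3}(z^2+1).$$

Then $\theta(p(z))=(h_1(z),h_2(z))/h_3(z)$. The polynomials $h_1,h_2$ are arbitrary of degree at most two. For homographies, $h_3$ is an arbitrary monic quadratic. For affine maps, $h_3=z^2+1$.

The $i$-th root will belong to a polynomial $F_i$ built from $h_1,h_2,h_3$. For suitable signs $\chi_i$, we use the inequalities

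$$\sigma_i\chi_iF_i(z_{ij})\le0.\tag{5}$$

The walls are (5) with $1\le j\le m$. The guards are (5) with $j=0$ and the reversed inequality with $j=m+1$. By the intermediate value theorem, the guards force $F_i$ to have a root $r_i(x_i)$ between $z_{i0}$ and $z_{i,m+1}$. Property (B) follows if $F_i(z)/(z-r_i)$ has sign $\chi_i$ on this interval and $h_3$ is positive there.

#### 3.2.1 Affine image registration

Take $\delta=1$, $\sigma_i=1$, $\chi_i=(-1)^{n-i}$ and $F_i=P$ for all $i$, where

$$P=z^3+h_1\quad(n=3),\qquad P=z^6+z^3h_1+h_2\quad(n=6).$$

A sign requirement on $P(z)$ is a condition at $p(z)$. It is axis-parallel for $n=3$, and has normal $(z^3,1)$ for $n=6$.

Every monic polynomial of degree $n$ occurs as $P$, and the guards locate all its roots. This proves (A) and (B). For $n=3$ we take $h_2=0$ in $\theta_b$.

In both cases $P=z^n+h_{13}z^{n-1}+h_{11}z^{n-2}+\cdots$. Hence

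$$\sum_ir_i=-h_{13},\qquad \sum_ir_i^2=h_{13}^2-2h_{11}.$$

The terms in $h_{13}^2$ cancel in $G_\zeta$. With $T=\sum_iT_i$, we obtain

$$G_\zeta=2(T+\zeta)h_{13}+2h_{11}+(T+\zeta)^2+\sum_iT_i^2+m.$$

This is an affine function of the first coordinate of the image of $(1/(T+\zeta),0)$. Thus (C) holds with $\omega=0$.

#### 3.2.2 Homography estimation

Here $n=8$. To keep every condition axis-parallel, we use one polynomial for each image coordinate and couple them through the denominator. Let

$$P_0=\prod_{i=1}^5(z-T_i),\qquad Q_0=\Big(z^2+\frac{m\delta}2\Big)\prod_{i=6}^8(z-T_i).$$

Let $R_P,R_Q$ be their quotients on division by $z^2+1$, and define the monic quintics

$$P=R_Ph_3+h_2,\qquad Q=R_Qh_3+h_1.$$

For $i\le5$, take $F_i=P$, $\sigma_i=1$ and $\chi_i=(-1)^{5-i}$. For $i\ge6$, take $F_i=Q$, $\sigma_i=-1$ and $\chi_i=(-1)^{8-i}$. Together with $h_3(z)>0$, a sign requirement on $P(z)$ or $Q(z)$ is an axis-parallel condition at $p(z)$.

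Given the guards,

$$P=\prod_{i=1}^5(z-r_i),\qquad Q=g(z)\prod_{i=6}^8(z-r_i)\tag{6}$$

for a monic quadratic $g$.

For a monic polynomial, let $\pi_1$ and $\pi_2$ be the sums of its complex roots and of their squares. These depend only on the three leading coefficients, and they add under multiplication. Since $h_1,h_2$ have degree at most two,

$$\pi_j(P)-\pi_j(Q)=\pi_j(R_P)-\pi_j(R_Q)=\pi_j(P_0)-\pi_j(Q_0),\qquad j=1,2.\tag{7}$$

Given (6), these equations are equivalent to $\pi_1(g)=S$ and $\pi_2(g)=W$, that is,

$$2g(z)=(z-S)^2+z^2-W.\tag{8}$$

Since $W\le15m$, we have $g\ge1$ on all the root intervals. The signs $\chi_i$ are therefore correct.

Conversely, given offsets, define $P$ and $Q$ by (6) and (8). Let $h_3$ and $h_2$ be the quotient and remainder of $P$ on division by $R_P$. By (7), $Q$ and $R_Qh_3$ have the same three leading coefficients. Hence $h_1=Q-R_Qh_3$ has degree at most two, and the offsets are realized by a homography.

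It remains to choose $\delta$. The coefficients of $P-P_0$ have magnitude at most $\delta\cdot\mathrm{poly}(m)$. The monic cubic $R_P$ does not depend on $\delta$ and has coefficients of magnitude $\mathrm{poly}(m)$, and the quotient of $P_0$ by $R_P$ is $z^2+1$. So the coefficients of $h_3-(z^2+1)$ also have magnitude at most $\delta\cdot\mathrm{poly}(m)$.

Take $\delta=(8m)^{-c}$ for a sufficiently large absolute integer $c$. Then $h_3\ge1/2$ on the real line, which completes (A) and (B). Moreover, for $|\zeta|\le\delta$, the number $\omega$ defined by

$$1+\omega=\frac1{h_3(\zeta)}\prod_{i=6}^8\frac{r_i-\zeta}{T_i}$$

satisfies the bound in (4). Now set

$$\widetilde G_\zeta=-\frac{2}{T_6T_7T_8}\Big(R_Q(\zeta)+\frac{h_1(\zeta)}{h_3(\zeta)}\Big)-\zeta^2.$$

By (6) and (8), this equals $(1+\omega)(G_\zeta+\zeta^2)-\zeta^2$, which proves (C).

### 3.3 Encoding set disjointness

Write $|a|=\sum_ia_i$, and let

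$$\mathcal A=\{a\in\{0,\dots,m\}^n:|a|=m\},\qquad M=|\mathcal A|=\binom{m+n-1}{n-1}=\Theta(k^\nu).$$

For $a\in\mathcal A$, choose a rational $\zeta_a$ within $\gamma/8$ of $S(a)$. By (2), $|\zeta_a|\le\delta$. Abbreviate $G_{\zeta_a}$ and $\widetilde G_{\zeta_a}$ to $G_a$ and $\widetilde G_a$.

Suppose that machine $l$ holds a set $A_l\subseteq\mathcal A$. For each $a\in\mathcal A$ it creates one axis-parallel condition, called a *probe*:

$$\widetilde G_a\ge-\gamma^2/4\quad\text{if }a\in A_l,\qquad \widetilde G_a\ge\gamma^2/4\quad\text{if }a\notin A_l.\tag{9}$$

Machine 1 also holds one copy of each wall and $k+1$ copies of each guard.

In (4) we have $|\omega|\le1/4$ and $|\omega|\zeta^2\le\gamma^2/16$. Therefore

$$G_a\ge0\ \Rightarrow\ \widetilde G_a\ge-\tfrac{\gamma^2}{16},\qquad G_a\ge\tfrac{3\gamma^2}{4}\ \Rightarrow\ \widetilde G_a\ge\tfrac{\gamma^2}{2},\tag{10}$$

$$G_a\le\tfrac{\gamma^2}{16}\ \Rightarrow\ \widetilde G_a<\tfrac{\gamma^2}{4},\qquad G_a\le-\gamma^2\ \Rightarrow\ \widetilde G_a<-\tfrac{\gamma^2}{4}.\tag{11}$$

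The initial estimate is $\theta_{\rm init}=\theta_{(m-1,0,\dots,0)}$.

**Lemma 1** *The model $\theta_{\rm init}$ violates exactly $k+1$ conditions. If $a\in\bigcap_lA_l$, then $\theta_a$ violates exactly $k$. Conversely, a model that violates at most $k$ conditions violates exactly $k$, and the vector $b$ counting its satisfied walls for each $i$ belongs to $\bigcap_lA_l$.*

**Proof** At $\theta_{\rm init}$ we have $W=-\delta$, so $G_a\ge\delta\ge\gamma^2$ for all $a$. By (10), all probes hold. The number of violated walls is $nm-(m-1)=k+1$.

At $\theta_a$ we have $W=0$, so $G_a\ge0$. For $a'\ne a$, (3) gives $G_{a'}\ge(7\gamma/8)^2\ge3\gamma^2/4$. If $a$ belongs to every $A_l$, all probes hold by (10), and exactly $nm-m=k$ walls are violated.

Now let $\theta$ violate at most $k$ conditions. It satisfies all guards, so it has an offset vector $x$, and $x_i\ge b_i-\eta$. It violates $nm-|b|$ walls, so $|b|=m+t$ with $t\ge0$.

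Take any $a\in\mathcal A$ with $a\le b$ coordinatewise, and put $D=\|x-a\|_1$. Then $W\ge\delta(D-2n\eta)$. By (2),

$$(S(x)-\zeta_a)^2\le2(S(x)-S(a))^2+\frac{\gamma^2}{32}\le\frac{\delta D}4+\frac{\gamma^2}{32}.$$

Since $2n\eta\delta=\gamma^2/32$, it follows that

$$G_a\le\frac{\gamma^2}{16}-\frac{3\delta D}4.\tag{12}$$

There are at least $t+1$ such vectors $a$. To see this, start from one of them and reach $b$ by $t$ unit increments. After coordinate $i$ is incremented, its value is still at most $m$. We can therefore lower the other coordinates to obtain a member of $\mathcal A$ with this $i$-th coordinate, and that member was not dominated before.

If $t\ge1$, each such $a$ has $D\ge1-\eta\ge1/2$, so (12) gives $G_a\le-\gamma^2$. By (11), both versions of its probe fail. Then $\theta$ violates at least $(k-t)+(t+1)>k$ conditions, a contradiction.

Hence $b\in\mathcal A$. The walls account for $k$ violations, so all probes hold. By (12) and (11), $\widetilde G_b<\gamma^2/4$. Thus every machine uses the first version of (9) for $b$. ∎

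### 3.4 From conditions to correspondences

Call $\theta_{\rm init}$ and the $\theta_a$, $a\in\mathcal A$, the *test models*. The nodes and the $\zeta_a$ are chosen from intervals of length at least $1/\mathrm{poly}(m)$, so they can be rationals with $O(\log k)$ bits. The source points of all conditions then have $O(\log k)$ bits too.

A test model that satisfies a condition does so with slack at least $1/\mathrm{poly}(m)$. For guards and walls, this follows by factoring $F_i(z_{ij})$, since the nodes have offsets at distance at least $\eta/2$ from the integers, and $g\ge1$ there. For probes it follows from (10). The only probe not covered by (10) is the second version for $a$, evaluated at $\theta_a$, and it fails by (11).

All coefficients involved are polynomially bounded, and $h_3\ge1/2$. Hence there are numbers $R\ge1\ge\tau$, with $R$ and $1/\tau$ at most $\mathrm{poly}(m)$, with the following property. Each halfplane has the form $\langle u,y\rangle\le v$ with $\|u\|_2=1$ and $|v|\le R$. Each test image $y$ lying in it satisfies $\|y\|_2\le R$ and $\langle u,y\rangle\le v-\tau$.

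Set $\varepsilon=\lceil4R^2/\tau\rceil$ and $q_0=(v-\tau/2-\varepsilon)u$. For each such $y$,

$$\|y-q_0\|_2^2\le(\varepsilon-\tau/2)^2+R^2\le(\varepsilon-\tau/4)^2.$$

Choose $q$ with $O(\log k)$ bits within $\tau/4$ of $q_0$. The disc of radius $\varepsilon$ about $q$ contains these test images and lies in the halfplane. If the condition is axis-parallel, the same is true of the $\ell_\infty$ ball.

Replace each condition by its correspondence $(p,q)$. No model loses a violation, and no test model gains one. Lemma 1 therefore remains valid for outliers, with $b$ still defined by the walls. This covers the $\ell_2$ error for $n=6,8$ and the $\ell_\infty$ error for $n=3,8$.

### 3.5 Lower bound

**Theorem 1** *Fix an entry $\nu$ of Table 1, let $k$ be a sufficiently large multiple of $\nu$, and let $s\ge2$. There is a family of instances with $B=O(\log k)$ and $\Theta(k^\nu)$ correspondences per machine, in which a fixed estimate $\theta_{\rm init}$ has $k+1$ outliers and the optimum has $k$ or $k+1$.*

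*Suppose that on this family a randomized protocol, with probability at least $2/3$, returns an estimate better than $\theta_{\rm init}$ whenever one exists. Then its cost is $\Omega(k^\nu)$, and $\Omega(sk^\nu)$ when $s=\Omega(\log k)$. In particular, its cost is always $\Omega(sk^\nu/\log k)$.*

**Proof** Given sets $A_l\subseteq\mathcal A$, the machines build the above instance without communication and run the protocol. The coordinator computes the vector $b$ of the returned estimate. If $b\in\mathcal A$, it asks each machine whether $b\in A_l$, using $O(s\log k)$ bits. It reports a common element exactly when all machines confirm $b$.

By Lemma 1, this solves set disjointness on $M=\Theta(k^\nu)$ elements with error probability at most $1/3$. The bounds of Section 2.2 apply, and they absorb the additional bits. For the bound $\Omega(k^\nu)$, take $A_3=\dots=A_s=\mathcal A$, so that only two machines need to be asked. ∎

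With two machines, these instances have $N=\Theta(k^\nu)$ correspondences. Sending all of them costs $O(N\log N)$ bits, while Theorem 1 requires $\Omega(N)$. Hence any scheme that has the above guarantee and, like AMES, exchanges $O(1)$ numbers per iteration needs $\Omega(N/w)$ iterations with $w$-bit numbers. This holds for every choice of update rule and penalty schedule. For $\ell_2$ affine registration, the outlier rate in these instances is only $\Theta(N^{-4/5})$.

## 4 A matching protocol

In every case of Table 1, the inlier sets are products of $f$ convex subsets of $\mathbb R^d$, with $d=\nu+1$. For $\ell_2$ affine registration $(f,d)=(1,6)$, and for homographies $(f,d)=(1,8)$. For $\ell_\infty$ affine registration, each correspondence constrains the two rows separately, so $(f,d)=(2,3)$. Families below are finite and counted with multiplicity.

### 4.1 Small certificates

**Lemma 2** *Consider a family of convex sets in $\mathbb R^d$, $d\ge2$, and a finite set $X$ of at least two points, each missing at most $k$ members. For an integer $t\ge1$, call $x\in X$ $t$-blocked if every point of $\mathrm{conv}(X\setminus\{x\})$ misses at least $t$ members that contain $x$. Then at most $4e(d-1)(k+1)^{d-1}/t$ points are $t$-blocked.*

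**Proof** We may assume $t\le k$. Replace each member $K$ by $\mathrm{conv}(K\cap X)$. This preserves membership on $X$, and blocked points stay blocked. Fix a nonzero linear function $\lambda$.

Let $x$ be $t$-blocked and put $Y=\mathrm{conv}(X\setminus\{x\})$. Then $x\notin Y$, so $x$ is a vertex of $\mathrm{conv}X$, and some hyperplane $E$ strictly separates it from $Y$. Put

$$H=\{y:\lambda(y)=\lambda(x)\},\qquad L=\mathrm{conv}X\cap E\cap H.$$

The convex set $L$ is empty or has dimension at most $d-2$.

For $y\in\mathrm{conv}X$ with $y\ne x$, let $y^*$ be the first point of $Y$ on the ray from $x$ through $y$. A member $K$ that contains $x$ and $y$ also contains $y^*$, because $y$ lies on a segment from $x$ to a point of $K\cap Y$. Consequently every point of $L$ misses at least $t$ members that contain $x$.

Suppose that $L$ is nonempty. Repeated use of Helly's theorem gives $\lceil t/(d-1)\rceil$ disjoint groups of at most $d-1$ members containing $x$, each group having no common point in $L$. Sample every member of the family independently with probability $\beta=1/(k+1)$. Some group is sampled entirely with probability at least

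$$1-(1-\beta^{d-1})^{\lceil t/(d-1)\rceil}\ge\frac{t\beta^{d-1}}{2(d-1)}.$$

Independently, with probability at least $(1-\beta)^k\ge1/e$, no member missing $x$ is sampled.

Let $C$ be the intersection of $\mathrm{conv}X$ with the sampled members. With probability at least $t\beta^{d-1}/(2e(d-1))$, we have $x\in C$ and $C\cap L=\emptyset$. This bound also holds if $L$ is empty.

In that event $C\cap H=\{x\}$. Indeed, any other point $y\in C\cap H$ would give a segment $[x,y^*]\subseteq C\cap H$ crossing $E$. Since $x$ is a vertex, $C$ cannot have points on both sides of $H$. Thus $x$ is the unique maximizer or the unique minimizer of $\lambda$ on $C$. For each sample, at most two points have this property. Taking expectations proves the lemma. ∎

**Lemma 3** *Consider a family of products of $f$ convex subsets of $\mathbb R^d$, $d\ge2$. If every point misses at least $k\ge1$ members, then the same is true of a subfamily of size at most*

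$$\Gamma(k)=4ef^2(d-1)(k+1)^{d-1}(1+\ln k).$$

**Proof** Pass to a minimal subfamily with the property. For each member, minimality gives a point that misses it and misses exactly $k$ members in all. Let $X$ be the set of these points. For $x\in X'\subseteq X$, call a member *private* to $x$ if $x$ is the only point of $X'$ outside it.

Suppose that $|X'|\ge2$ and that $x$ has at least $t$ private members. We claim that there is a factor in which every point of the convex hull of the projection of $X'\setminus\{x\}$ misses at least $t/f$ factors of members containing $x$. Otherwise, choose a counterexample in each factor and combine them into a point $y$. This point lies in all the private members, and misses fewer than $t$ members containing $x$. It therefore misses fewer than $k$ members, a contradiction.

In the factor given by the claim, the projection of $x$ is shared with no other point of $X'$ and is $\lceil t/f\rceil$-blocked. By Lemma 2, at most $\Gamma_0/t$ points of $X'$ have $t$ or more private members, where $\Gamma_0=4ef^2(d-1)(k+1)^{d-1}$. For $t\le k$, this also holds when $|X'|=1$.

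Delete the points of $X$ one at a time, always choosing one with the fewest private members, and charge those members to it. Every member is charged once, and no charge exceeds $k$. When a charge of at least $t$ first occurs, at most $\Gamma_0/t$ points remain. The total charge is therefore at most $\sum_{t=1}^k\Gamma_0/t\le\Gamma(k)$. ∎

### 4.2 Main algorithm

We first discretize the problem, using no communication. In factor $i$ there are at most $2^B$ possible convex sets. Fix a finite nonempty set $V_i$ that meets each of their nonempty intersections, and replace each set by the convex hull of its points in $V_i$. This shrinks the inlier sets but preserves which collections have a common point. An optimum of the new problem is thus an optimum of the original one.

Let $Z_i$ consist of the lexicographic minima of all nonempty intersections of $\mathrm{conv}V_i$ with collections of these sets. Each minimum is determined by at most $d$ sets. This follows from Helly's theorem, applied together with the convex set of lexicographically smaller points of $\mathrm{conv}V_i$. Hence $Z=\prod_iZ_i$ has $2^{O(B)}$ elements.

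For $z\in Z$, define

$$U(z)=\prod_i\{x\in\mathrm{conv}V_i:\ x\le_{\rm lex}z_i\}.$$

Every point of $U(z)$ can be replaced by a point of $Z\cap U(z)$ without losing an inlier.

Algorithm 1 decides whether every point of $U(z)$ has at least $\kappa$ outliers. It maintains a public list $\mathcal G$ of correspondences. If $o_{\mathcal G}(y)$ denotes the number of outliers of $y$ in the list, the *deficit* is

$$\Delta=\sum_{y\in Z\cap U(z)}\max\{0,\kappa-o_{\mathcal G}(y)\}.$$

**Algorithm 1** Distributed outlier test.

```
Require: z in Z, integer κ ≥ 1.
G ← empty list
while Δ > 0 do
    Each machine reports whether it holds an unlisted
        correspondence that would reduce Δ by at least Δ/Γ(κ).
    if no machine does then return NO
    The coordinator obtains one and forwards it to all machines.
    Append it to G.
end while
return YES
```

**Theorem 2** *Fix an entry $\nu$ of Table 1. There is a deterministic protocol that, for any partition of any number of $B$-bit correspondences among $s$ machines, returns a maximum consensus estimate using*

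$$O\big(s\,(k+1)^\nu\,(B+\log(k+2))^4\big)$$

*bits. Here $k$ is the optimal number of outliers, which need not be known. Local computation is unrestricted.*

**Proof** The answer YES is correct, since the list certifies it on $Z\cap U(z)$, and hence on $U(z)$.

Conversely, suppose that every point of $U(z)$ has at least $\kappa$ outliers. Intersect all inlier sets with $U(z)$. They remain products, and every point of the whole space misses at least $\kappa$ of them. By Lemma 3, at most $\Gamma(\kappa)$ correspondences already give each point of $U(z)$ at least $\kappa$ outliers. The individual reductions in $\Delta$ offered by the unlisted ones sum to at least $\Delta$. One of them therefore qualifies, and the answer is never NO.

Put $\Lambda=B+\log(k+2)$. The deficit is an integer, is initially at most $\kappa|Z|$, and is multiplied by at most $1-1/\Gamma(\kappa)$ in each iteration. For $\kappa\le2k+2$, a test thus takes $O((k+1)^\nu\Lambda^2)$ iterations of $O(sB)$ bits each.

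First take every $z_i$ as large as possible, and find $k$ by doubling and bisection on $\kappa$. Then set $\kappa=k+1$. For each factor in turn, use bisection to lower $z_i$ to the first value for which $U(z)$ still contains an optimum. The final $z$ is itself optimal, since any other optimum in $Z\cap U(z)$ would contradict one of these choices. In total, $O(\Lambda)$ tests are used. ∎

## 5 Conclusions

We determined, up to logarithmic factors and for coordinates of logarithmic length, the worst-case communication cost of maximum consensus for affine maps and homographies. In this regime, guaranteeing one more inlier whenever possible costs as much as finding a global optimum. For affine registration, passing from the $\ell_1$ or $\ell_\infty$ error to the $\ell_2$ error raises the exponent from 2 to 5. For homographies, the shared denominator couples the two image coordinates, and the exponent is 7 for all three errors.

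The hard instances are adversarial, and the protocol makes no attempt to save local computation. The results limit the guarantees that can be added to distributed refinement schemes such as AMES, and do not address their behaviour on typical image data.
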